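# When Two Additions per Entry Are Necessary and Sufficient for Oblivious Subspace Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Xu (2022) gave an oblivious embedding of $d$-dimensional subspaces of $\mathbb R^n$, for large $n$, that costs $O(\log(1/\epsilon)+\log\log(d/\delta))$ operations per input entry. We ask how small this cost can be for an embedding with $o(n)$ rows. Fix $\gamma,a>0$, and suppose that $d\le n^{1-\gamma}$, $n^{-a}\le\delta\le1/2$ and $n=o(d^2/\delta)$. The last condition describes the range where plain hashing fails. For every fixed $\epsilon<1/2$, we prove that the optimal cost is $2+o(1)$ operations per entry. In particular, the constant does not depend on the distortion. The upper bound has the optimal number of rows and persists for $\epsilon\ge\exp(-c\sqrt{\log\log n})$. Some such restriction is needed: if $\epsilon=o(1/\log n)$, the cost is at least $3-o(1)$. The lower bounds hold for unrestricted linear circuits. The upper bound comes from a graph of large degree whose edges are pairwise nearly orthogonal vectors.

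## 1 INTRODUCTION

Sketching replaces a tall data matrix $\mathbf X\in\mathbb R^{n\times d}$ by a short matrix $\mathbf{\Pi X}$, on which regression and related problems can be solved cheaply. Forming $\mathbf{\Pi X}$ touches every entry of the data, so its cost per entry is a basic measure of a sketch. An $m\times n$ random matrix $\mathbf\Pi$ is a $(d,\epsilon,\delta)$ Oblivious Subspace Embedding (OSE) if
$$\Pr(\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|>\epsilon)<\delta$$
for every fixed $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns.

One way to lower the cost is sparsity. CountSketch uses one addition per entry, but its guarantee requires order $d^2/(\epsilon^2\delta)$ rows (Clarkson and Woodruff, 2013; Nelson and Nguyen, 2013). Heidary (2026) proved that $O(\epsilon^{-1}\log(d/\delta))$ nonzeros per column suffice at the optimal dimension $O((d+\log(1/\delta))/\epsilon^2)$. Sparsity has to grow with the accuracy: $\Omega(1/\epsilon)$ nonzeros are needed when $n\ge100d^2$ and $m\le\epsilon^2d(d-1)/32$ (Nelson and Nguyen, 2014).

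Another way is recursive structure. Embeddings based on the Walsh-Hadamard transform cost $O(\log m)$ per entry (Ailon and Chazelle, 2009; Ailon and Liberty, 2009). Wang and Xu (2022) stopped this transform early and obtained the cost
$$O(\log(1/\epsilon)+\log\log(d/\delta)) \tag{1}$$
when $n$ is at least quasi-polynomial in the other parameters. The recent Fourier algorithm of OpenAI (2026) saves a small power of a logarithm, so the usual operation counts of fast transforms are not lower bounds.

Lower bounds are known in restricted models. Ailon (2016) treats well-conditioned Fourier circuits. Fandina et al. (2023) prove an $\Omega(m\log m)$ bound for suitably scaled embeddings computed with bounded coefficients. These results do not say how far (1) can be lowered in general.

Our results are expressed through the parameter
$$s_*:=\frac{\log(n/\delta)}{\epsilon\log(n/d)}.$$
It has order $1/\epsilon$ when $d\le n^{1-\gamma}$ and $\delta\ge n^{-a}$ for fixed $\gamma,a>0$. We make three contributions.

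- We construct an OSE of optimal dimension that costs $2+o(1)$ operations per entry, provided that $n/d\to\infty$ and $\log s_*\le c\sqrt{\log\log(n/d)}$. Each entry is added to one accumulator and subtracted from another. All remaining work is $o(n)$ per column.
- We prove that $2-o(1)$ operations per entry are necessary when $m=o(n)$ and $n=o(d^2/\delta)$. This holds even if the columns of $\mathbf X$ are processed jointly.
- Under the same two conditions, we raise the lower bound to $3-o(1)$ when $s_*/\log n\to\infty$.

For example, take $d=\lfloor n^{0.9}\rfloor$ and any fixed $\epsilon,\delta<1/2$. Then the optimal cost of sketching $\mathbf X$ to $o(n)$ rows is $(2+o(1))nd$.

The construction borrows two ideas. Arzhantseva et al. (2012) and Ostrovskii (2012) used $\mathbb Z_2$-homology covers to embed graphs of large girth in Hilbert space and in $\ell_1$. Barak et al. (2015) used Reed-Muller codes to shrink the noisy hypercube, and we shrink the cover in the same way. What we add is that the edges of such a cover form an incoherent matrix with a very cheap multiplication algorithm.

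The lower bounds adapt transposition and girth arguments known for explicit matrices over $\mathbb F_2$; see Chashkin (1994) and Sergeev (2025). We prove the versions needed for real coefficients.

## 2 PRELIMINARIES

Throughout, $0<\epsilon<1/2$ and $0<\delta\le1/2$. Logarithms are natural unless a base is shown. The number of nonzero entries of $\mathbf x$ is $\mathrm{nnz}(\mathbf x)$. We identify a set with its indicator vector over $\mathbb F_2$.

A *linear circuit* has input nodes and gates. Each gate computes $\alpha v+\beta v'$ from two earlier nodes, where $\alpha,\beta$ are arbitrary real numbers. Each output is a scalar multiple of a node. The *size* is the number of gates.

Any arithmetic straight-line program for a linear map gives a linear circuit that is no larger: differentiate it at a generic input. Our lower bounds concern size, while our upper bounds count every addition, subtraction and multiplication. As in (1), we count the work of applying an embedding that has already been drawn.

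We use three external results.

**Fact 1** (Bhattacharyya et al., 2010, Theorem 1). *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1\le j<\nu$. Suppose $y:\mathbb F_2^\nu\to\mathbb F_2$ differs in at least $D$ points from every polynomial of degree at most $\nu-j-1$. Then a uniformly random affine subspace $F$ of codimension $j$ satisfies*
$$\Pr\Big(\sum_{x\in F}y(x)=1\Big)\ge c_0\min\{1,D/2^j\}.$$

Recall that the polynomials of degree at most $\nu-j-1$ form the dual code of those of degree at most $j$.

**Fact 2** (Nelson and Nguyen, 2013, Lemma 7; Wang and Xu, 2022, Proposition 3). *Let $\mathbf u_1,\dots,\mathbf u_n$ be the rows of an $n\times d$ matrix with orthonormal columns. Consider a multigraph on $[v]$ with $w$ components, in which every degree is positive and even. Loops count twice. Then*
$$\Big|\sum_{f:[v]\to[n]\text{ injective}}\ \prod_{\text{edges }\{i,i'\}}\langle\mathbf u_{f(i)},\mathbf u_{f(i')}\rangle\Big|\le v!\,d^w.$$

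**Fact 3** (Heidary, 2026, Theorem 1.1). *For all $n\ge d$, there is a $(d,\epsilon,\delta)$-OSE with $O((d+\log(1/\delta))/\epsilon^2)$ rows and $O(\epsilon^{-1}\log(d/\delta))$ nonzeros per column.*

Fact 3 is used only in the last step of our algorithm. The embedding of Cohen (2016) could replace it, giving the same operation count with $O(\epsilon^{-2}d\log(d/\delta))$ rows.

## 3 A GRAPH WITH NEARLY ORTHOGONAL EDGES

Let $\mathbf\Delta$ be the signed incidence matrix of a graph. Applying it costs two additions per entry, and it reduces the dimension if the degree is large. It is not a near-isometry, because adjacent edges give columns with correlation $\pm1/2$.

We repair this by placing each vertex at a point of $\mathbb R^r$. If these points are the columns of $\mathbf W$, then the columns of $\mathbf{W\Delta}$ are the edge vectors. We want them to be nearly orthonormal, and we want $\mathbf W$ to be fast.

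**Proposition 1.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently large integers $j$, with $R=2^j$. There are an $R$-regular graph with $N$ edges and signed incidence matrix $\mathbf\Delta$, and a matrix $\mathbf W$ with $r$ rows, such that:*

1. *$2^R\le N\le\exp(\exp(C_1j^2))$ and $r\le\exp(C_1j^2)$;*
2. *for $\mathbf\Phi=\mathbf{W\Delta}$, every entry of $\mathbf\Phi^\top\mathbf\Phi-\mathbf I_N$ has absolute value at most $C_1j/R$;*
3. *$\mathbf W$ can be applied with at most $C_1j^2N/R$ operations.*

We describe the construction here. All proofs are in the supplementary material.

**The base graph.** Let $\Omega$ be the group of $2\times2$ matrices over $\mathbb F_2[t]/(t^{Rj+1})$ that equal the identity modulo $t$. It is an affine space over $\mathbb F_2$ of dimension $\nu=4Rj$. Left multiplication by a fixed element is an affine map of this space.

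Let $f_1,\dots,f_R$ be the polynomials of degree at most $j$ with zero constant term. Put
$$U(f)=\begin{pmatrix}1&f\\0&1\end{pmatrix},\qquad L(f)=\begin{pmatrix}1&0\\f&1\end{pmatrix},\qquad M_a=U(f_a)L(f_a).$$
The base graph has a left and a right copy of $\Omega$ as its vertices. Its edge set is $E=[R]\times\Omega$. The edge $(a,x)$ joins $x$ on the left to $M_ax$ on the right.

**Lemma 1.** *The base graph has no cycle of length at most $R$.*

**The code.** Let $\mathcal C\subset\mathbb F_2^E$ consist of all $\eta$ such that $\eta(a,\cdot)$ is a polynomial of degree at most $j$ on $\Omega$ for every $a$. Let $\mathcal C_0$ be spanned by the functions
$$(a,x)\mapsto\sigma(x)\quad\text{and}\quad(a,x)\mapsto\sigma(M_ax),\qquad\deg\sigma\le j.$$
Since $x\mapsto M_ax$ is affine, we have $\mathcal C_0\subset\mathcal C$. Define
$$Z:=\mathcal C_0^\perp/\mathcal C^\perp.$$
The pairing $\langle\eta,z\rangle\in\mathbb F_2$ is well defined for $\eta\in\mathcal C$ and $z\in Z$. Every edge set in which all degrees are even lies in $\mathcal C_0^\perp$.

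Choose $a\in[R]$ and an affine subspace $F\subset\Omega$ of codimension $j$ uniformly and independently. Let $\xi\in\mathcal C$ be the indicator of $\{a\}\times F$. It contains any given edge with probability $R^{-2}$. It detects a nonzero element of $Z$ much more often.

**Lemma 2.** *Every nonzero $z\in Z$ satisfies $\Pr(\langle\xi,z\rangle=1)\ge c_0/R$.*

**The cover.** Fix a root in each component of the base graph. For each vertex $u$, let $p_u\in\mathbb F_2^E$ be a path from its root to $u$. If the edge $e$ has left end $u$ and right end $u'$, then $p_u+\{e\}+p_{u'}$ has even degrees. Let $z_e$ be its class in $Z$.

The graph of Proposition 1 has vertices $(u,z)$ and edges $(e,z)$, where $z\in Z$. The column of $\mathbf\Delta$ indexed by $(e,z)$ has $+1$ at $(u,z)$ and $-1$ at $(u',z+z_e)$.

Each $\eta\in\mathcal C$ defines a function on the vertices,
$$w_\eta(u,z):=\tfrac12(-1)^{\langle\eta,p_u\rangle+\langle\eta,z\rangle}.$$
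Its difference along an edge is
$$\varphi_\eta(e,z):=w_\eta(u,z)-w_\eta(u',z+z_e)=\mathbf 1\{\eta(e)=1\}\,(-1)^{\langle\eta,p_u\rangle+\langle\eta,z\rangle}. \tag{2}$$

The rows of $\mathbf W$ are multiples of $w_\eta$, where $\eta$ is a sum of independent copies of $\xi$. Two edges over different base edges are nearly orthogonal because $\eta$ is sparse. Two edges over the same base edge are nearly orthogonal because Lemma 2 makes the signs in (2) cancel. Finally, $\mathbf W$ is a sum of pruned Walsh-Hadamard transforms on $Z$, so it is fast.

## 4 AN OSE WITH TWO ADDITIONS PER ENTRY

Take $j=\lfloor c_1\sqrt{\log\log(n/d)}\rfloor$ in Proposition 1, with $c_1=(2C_1)^{-1/2}$. Pad the input with zeros to length $\tilde n=N\lceil n/N\rceil$, and define
$$\mathbf\Pi:=\mathbf S\,(\mathbf I_{\tilde n/N}\otimes\mathbf{W\Delta})\,\mathbf{GD}.$$
Here $\mathbf D$ is a diagonal matrix of random signs, $\mathbf G$ is a uniform permutation matrix, and $\mathbf S$ is the $(d,\epsilon/4,\delta/4)$-OSE of Fact 3. The three are independent.

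The randomization $\mathbf{GD}$ is the one used by Wang and Xu (2022). Here it assigns distinct random oriented edges to the input coordinates.

**Algorithm 1: Applying $\mathbf\Pi$ to a vector $\mathbf x$**

1. Keep one accumulator, initially zero, for each vertex in $\tilde n/N$ disjoint copies of the graph.
2. For each nonzero $x_i$, add $x_i$ at the head of its edge and subtract it at the tail.
3. Apply $\mathbf W$ to the accumulators of each copy.
4. Concatenate the results and apply $\mathbf S$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose*
$$n/d\ge C,\qquad\log s_*\le c\sqrt{\log\log(n/d)}.$$
*Then $\mathbf\Pi$ is a $(d,\epsilon,\delta)$-OSE with at most $C(d+\log(1/\delta))/\epsilon^2$ rows. For every $\mathbf x$, Algorithm 1 uses $2\,\mathrm{nnz}(\mathbf x)$ additions and subtractions in Step 2, and at most*
$$n\exp\big(-c\sqrt{\log\log(n/d)}\big)$$
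*other arithmetic operations.*

This does not conflict with sparsity lower bounds. The factor $\mathbf\Delta$ has two nonzeros per column, but the product $\mathbf\Pi$ can have many more.

## 5 LOWER BOUNDS FOR LINEAR CIRCUITS

We next show that the constant 2 is optimal, and that it cannot be attained at high accuracy. The circuit may depend on the realization of the embedding in any way.

**Theorem 2.** *Let $n\to\infty$, and let the other parameters depend on $n$. Suppose $m=o(n)$, $n=o(d^2/\delta)$ and $1\le p\le n$. Then every $m\times n$ $(d,\epsilon,\delta)$-OSE has a realization $\mathbf\Pi$ such that any linear circuit for $\mathbf X\mapsto\mathbf{\Pi X}$ on $\mathbb R^{n\times p}$ has size at least*
$$(2-o(1))np.$$
*If also $s_*/\log n\to\infty$, the bound improves to $(3-o(1))np$.*

Together with CountSketch, the two theorems locate a threshold at $n\asymp d^2/\delta$.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and $\gamma,a>0$. Let $n\to\infty$ with $d\le n^{1-\gamma}$, $n^{-a}\le\delta\le1/2$ and $d/\delta\to\infty$. Among all $(d,\epsilon,\delta)$-OSEs with at most $n/\log n$ rows, let $T_*$ be the least worst-case number of arithmetic operations per vector. Then*
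$$T_*=\begin{cases}(1+o(1))n&\text{if }\delta n/d^2\to\infty,\\(2+o(1))n&\text{if }\delta n/d^2\to0.\end{cases}$$
*Both values are attained with $O((d+\log(1/\delta))/\epsilon^2)$ rows.*

For fixed $\epsilon$ and growing $d$, the condition on $n$ in Proposition 1 of Wang and Xu (2022) falls in the first case. The second case covers the range, below that condition, in which hashing fails.

## 6 DISCUSSIONS

In the range of Corollary 1, the cost (1) can be replaced by an exact constant, either 1 or 2. The result is asymptotic. Our graphs are far too large for practical use, so we report no experiments.

Three questions are not settled here.

- Keep the assumptions of the second case of Corollary 1, but let $\epsilon\to0$. Two operations per entry suffice when $\log n\ge(1/\epsilon)^{C\log(1/\epsilon)}$, and they do not suffice when $\log n=o(1/\epsilon)$. A quasi-polynomial gap remains.
- We give no upper bound matching the constant 3.
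- Theorem 1 does not cover $n=O(d)$.

## References

Ailon, N. (2016). An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. *ACM Transactions on Computation Theory*. arXiv:1403.1307.

Ailon, N. and Chazelle, B. (2009). The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1).

Ailon, N. and Liberty, E. (2009). Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete & Computational Geometry*, 42(4).

Arzhantseva, G., Guentner, E., and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22.

Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P., and Steurer, D. (2015). Making the long code shorter. *SIAM Journal on Computing*, 44(5).

Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., and Zuckerman, D. (2010). Optimal testing of Reed-Muller codes. In *FOCS*.

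Chashkin, A. V. (1994). On the complexity of Boolean matrices, graphs and their corresponding Boolean functions. *Discrete Mathematics and Applications*, 4.

Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. In *STOC*.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *SODA*.

Fandina, O. N., Høgsgaard, M. M., and Larsen, K. G. (2023). Barriers for faster dimensionality reduction. In *STACS*. arXiv:2207.03304.

Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

Margulis, G. A. (1982). Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2.

Nelson, J. and Nguyen, H. L. (2013). OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*.

Nelson, J. and Nguyen, H. L. (2014). Lower bounds for oblivious subspace embeddings. In *ICALP*.

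OpenAI (2026). An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math.

Ostrovskii, M. I. (2012). Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 262.

Sergeev, I. S. (2025). Lower bounds for the additive complexity of linear operators over $GF(2)$. Title and year quoted from memory; cited for credit only.

Wang, R. and Xu, W. (2022). On a connection between fast and sparse oblivious subspace embeddings. In *AISTATS*, PMLR 151.

# Supplementary Material

## A PROOF OF PROPOSITION 1

### A.1 Proof of Lemma 1

The argument is a polynomial version of that of Margulis (1982). Suppose there is a cycle of even length $2\le\ell\le R$. Start it at a left vertex, and let $a_1,\dots,a_\ell$ be its labels. Each vertex meets one edge of each label, so cyclically consecutive labels differ. Since $\Omega$ is a group,
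$$M_{a_\ell}^{-1}M_{a_{\ell-1}}\cdots M_{a_2}^{-1}M_{a_1}=I.$$
In characteristic two, $M_a^{-1}=L(f_a)U(f_a)$. Conjugating by $L(f_{a_\ell})$ gives
$$U(f_{a_\ell}+f_{a_{\ell-1}})\,L(f_{a_{\ell-1}}+f_{a_{\ell-2}})\cdots U(f_{a_2}+f_{a_1})\,L(f_{a_1}+f_{a_\ell})=I.$$
The left side is a product of $\ell/2$ matrices of the form
$$U(f)L(g)=\begin{pmatrix}1+fg&f\\g&1\end{pmatrix},\qquad1\le\deg f,\deg g\le j.$$

In each factor, the upper left entry has strictly larger degree than the other three. Hence, over $\mathbb F_2[t]$, the degree of the upper left entry of the product is the sum of these degrees. This sum lies between $\ell$ and $\ell j\le Rj$. So the entry is not 1 modulo $t^{Rj+1}$, a contradiction. □

### A.2 Proof of Lemma 2

We first show that every nonzero $y\in\mathcal C_0^\perp$ has more than $R$ edges. Suppose it has at most $R$, and let $Y$ be the set of left vertices with odd degree in $y$. Then $|Y|\le2^j$, and $\sum_{x\in Y}\sigma(x)=0$ for every polynomial $\sigma$ of degree at most $j$.

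Suppose $Y$ is nonempty. While it has more than one point, split it by a coordinate that is not constant on it, and keep the smaller part. After at most $j$ steps one point remains. Thus a product of at most $j$ affine functions equals 1 at exactly one point of $Y$, a contradiction.

So all left degrees of $y$ are even. The functions $\sigma(M_ax)$ give the same conclusion on the right. Then $y$ contains a cycle of length at most $R$, contrary to Lemma 1.

Now let $z\ne0$, and choose a representative $y$ of least weight. Let $D_a$ be the weight of $y(a,\cdot)$. We have just shown that $\sum_aD_a>R$. The space $\mathcal C^\perp$ is a direct sum of $R$ copies of the polynomials of degree at most $\nu-j-1$. By minimality, $D_a$ is the distance from $y(a,\cdot)$ to these polynomials. Fact 1 gives
$$\Pr(\langle\xi,z\rangle=1)\ge\frac{c_0}R\sum_a\min\{1,D_a/R\}\ge\frac{c_0}R.\qquad\square$$

### A.3 Inner products of the edges

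Let $\eta$ be the sum of a Poisson number of independent copies of $\xi$, with mean $\tau=jR/c_0$. For $y\in\mathbb F_2^E$, write $\rho(y)=\Pr(\langle\xi,y\rangle=1)$. Then
$$\mathrm E(-1)^{\langle\eta,y\rangle}=\exp(-2\tau\rho(y)). \tag{3}$$
Put $\kappa=2\tau/R^2$ and $\theta=(1-\exp(-\kappa))/2$. For large $j$ we have $\kappa\le1$, so
$$1/R\le\kappa/4\le\theta\le\kappa/2=O(j/R).$$
We consider three types of pairs.

*Equal edges.* Since $\rho(\{e\})=R^{-2}$, equations (2) and (3) give $\mathrm E\,\varphi_\eta(e,z)^2=\theta$.

*Different base edges.* Let $e\ne e'$. A random affine subspace of codimension $j$ contains two given distinct points with probability at most $R^{-2}$. So $\xi$ contains both edges with probability at most $R^{-3}$, and $\rho(\{e,e'\})\ge2R^{-2}-2R^{-3}$. Therefore
$$\begin{aligned}
|\mathrm E\,\varphi_\eta(e,z)\varphi_\eta(e',z')|&\le\Pr(\eta(e)=\eta(e')=1)\\
&\le\tfrac14\big(1-2\exp(-\kappa)+\exp(-2\kappa+2\kappa/R)\big)\\
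&\le\theta^2+\frac\kappa{2R}\le\theta\Big(\theta+\frac2R\Big).
\end{aligned}$$

*The same base edge.* Let $z\ne z'$, and let $y$ represent $z+z'$. By (2) and (3),
$$\mathrm E\,\varphi_\eta(e,z)\varphi_\eta(e,z')=\tfrac12\big(\exp(-2\tau\rho(y))-\exp(-2\tau\rho(y+\{e\}))\big).$$
Lemma 2 gives $2\tau\rho(y)\ge2j$. Also $|\rho(y+\{e\})-\rho(y)|\le R^{-2}$. The absolute value is therefore at most
$$\tfrac12\exp(-2j)(\exp(\kappa)-1)=\theta\exp(\kappa-2j)\le3\theta/R.$$

Now take $r=\lceil6R^4\log(2N)\rceil$ independent copies $\eta_1,\dots,\eta_r$. Let the $i$th row of $\mathbf W$ be $w_{\eta_i}/\sqrt{r\theta}$. Each entry of $\mathbf\Phi^\top\mathbf\Phi$ is an average of $r$ independent variables with absolute value at most $1/\theta\le R$.

By Hoeffding's inequality, the probability that some entry differs from its mean by more than $1/R$ is at most
$$2N^2\exp(-r/(2R^4))<1.$$
Fix a choice for which no entry does. This proves part 2.

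### A.4 Size and cost

Let $K=\dim\mathcal C=R\sum_{i\le j}\binom\nu i$. Then
$$R\nu\le K\le R(\nu+1)^j=\exp(O(j^2)).$$
Since $\dim\mathcal C_0\le2K/R$, we have $K/2\le\dim Z\le K$. The number of edges is $N=R2^\nu|Z|$, so $2^R\le N\le2^{2K}$. It follows that $r=O(R^4K)=O(K^3)$. This proves part 1, and it shows that $r\le|Z|$ for large $j$.

To apply $\mathbf W$ to a vector $\mathbf y$, first compute, for each base vertex $u$, the sums
$$\sum_{z\in Z}(-1)^{\langle\eta_i,z\rangle}y(u,z),\qquad i\in[r].$$
These are $r$ coefficients of a Walsh-Hadamard transform of length $|Z|$. Following Ailon and Liberty (2009), evaluate only the branches of the recursion that lead to them. Level $l$ has at most $\min\{2^l,r\}$ such branches, each of length $|Z|/2^l$. The total is at most $|Z|(\log_2r+2)$ additions and subtractions.

Next add the results over $u$ with signs $(-1)^{\langle\eta_i,p_u\rangle}$, and scale the $r$ outputs. There are $2^{\nu+1}$ base vertices, so the cost is at most
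$$2^{\nu+1}\big(|Z|(\log_2r+2)+r\big)+r=O(j^2N/R).$$
This proves part 3. □

## B PROOF OF THEOREM 1

We use the trace moment method of Nelson and Nguyen (2013). As in Wang and Xu (2022), exchangeability of the columns takes the place of independence.

**Lemma 3.** *Let $\mathbf Q$ be a symmetric $n\times n$ matrix with zero diagonal, entries bounded by $\mu$ in absolute value, and at most $N$ nonzeros per row. Suppose $\beta:=2Nd/n\le1$. Let $\mathbf U\in\mathbb R^{n\times d}$ have orthonormal columns, and put*
$$\mathbf Y=(\mathbf{GDU})^\top\mathbf Q\,(\mathbf{GDU}).$$
*Then, for even $2\le\ell\le n/2$,*
$$\mathrm E\operatorname{tr}\mathbf Y^\ell\le d\mu^\ell\sum_{v=2}^\ell v^{2\ell}\beta^{v/2}.$$

*Proof.* Let $\pi$ be the permutation and let $\sigma_i$ be the signs. With $i_{\ell+1}=i_1$,
$$\operatorname{tr}\mathbf Y^\ell=\sum_{i_1,i_1',\dots,i_\ell,i_\ell'}\ \prod_{t=1}^\ell\sigma_{i_t}\sigma_{i_t'}\,Q_{\pi(i_t),\pi(i_t')}\,\langle\mathbf u_{i_t'},\mathbf u_{i_{t+1}}\rangle.$$
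Group the terms by the partition of the $2\ell$ positions into classes of equal indices. After averaging over the signs, only partitions with all classes of even size remain. Such a partition has $v\le\ell$ classes.

Define two multigraphs on the classes. The graph $H$ has the edges $\{i_t,i_t'\}$, and $\widehat H$ has the edges $\{i_t',i_{t+1}\}$. Let $q$ and $w$ be their respective numbers of components.

We may assume that $H$ has no loops, since $\mathbf Q$ has zero diagonal. Hence $q\le v/2$. The union of the two graphs is connected, so the $v-q$ edges of a spanning forest of $H$ connect the components of $\widehat H$. Thus $w\le v-q+1$.

The expectation of $\prod_tQ_{\pi(i_t),\pi(i_t')}$ is the same for every injective labeling of the classes. Expose $\pi$ along the spanning forest. Each non-root vertex gives a nonzero entry with its parent with conditional probability at most $N/(n-v)\le2N/n$. So this expectation has absolute value at most $\mu^\ell(2N/n)^{v-q}$.

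All degrees of $\widehat H$ are positive and even. By Fact 2, the partition contributes at most
$$\mu^\ell(2N/n)^{v-q}\,v!\,d^{v-q+1}\le d\mu^\ell v!\,\beta^{v/2}.$$
There are at most $v^{2\ell}/v!$ partitions into $v$ classes. □

**Parameters.** Put $\lambda=\log(n/d)$. By taking $C$ large, we may assume that $\lambda$ exceeds any absolute constant. Take $c=c_1/10$. The choice of $j$ gives
$$N\le\exp(\sqrt\lambda),\qquad r\le\sqrt\lambda,\qquad s_*\le\exp(c\sqrt{\log\lambda})\le R^{1/5}\le\sqrt\lambda.$$
Let $\mu=C_1j/R$. Then $\mu s_*^2\le C_1jR^{-3/5}$, which is as small as we wish. Since $s_*\ge1/\epsilon$, we also have $\mu\le\epsilon/8$.

**Distortion.** Write $\mathbf I\otimes\mathbf\Phi^\top\mathbf\Phi-\mathbf I$ as a diagonal matrix plus a matrix $\mathbf Q$ with zero diagonal. The diagonal part has norm at most $\mu$.

Apply Lemma 3 to $\mathbf Q$ in dimension $\tilde n$, padding $\mathbf U$ with zero rows. Choose an even $\ell$ between $4\log(n/\delta)$ and $5\log(n/\delta)$. Then
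$$\ell\le5\epsilon s_*\lambda\le n/2,\qquad\beta\le\exp(-\lambda/2).$$
Maximizing over real $v>0$ gives $v^{2\ell}\exp(-\lambda v/4)\le(3\ell/\lambda)^{2\ell}$. Hence
$$\mathrm E\operatorname{tr}\mathbf Y^\ell\le d\ell\,(225\mu\epsilon^2s_*^2)^\ell\le d\ell\,(\epsilon/8)^\ell\exp(-2\ell).$$
By Markov's inequality, $\Pr(\|\mathbf Y\|>\epsilon/8)\le d\exp(-\ell)\le\delta/4$.

Outside this event, Steps 1–3 have distortion at most $\epsilon/4$ on the given subspace. Conditionally on these steps, $\mathbf S$ has distortion at most $\epsilon/4$ on the image, except with probability $\delta/4$. The composition is therefore a $(d,\epsilon,\delta)$-OSE. Its number of rows comes from Fact 3.

**Cost.** Steps 1 and 3 cost $O(j^2n/R)$. The input to $\mathbf S$ has length $r\tilde n/N$, and $\mathbf S$ has $O(s_*\lambda)$ nonzeros per column. So Step 4 costs $O(\lambda^2n/2^R)$. This is $O(n/R)$, since $R/\log\lambda\to\infty$.

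For large $\lambda$, the cost outside Step 2 is thus at most $nR^{-1/5}\le n\exp(-c\sqrt{\log\lambda})$. □

## C PROOF OF THEOREM 2

We first delete a few columns so that all small sets of the remaining columns are independent. We then bound the circuit size of any matrix with this property.

For a fixed matrix $\mathbf\Pi$, call a set $J$ of columns *bad* if $\|\mathbf\Pi_J^\top\mathbf\Pi_J-\mathbf I\|>2\epsilon$.

**Lemma 4.** *Let $1\le b\le n$. Every $(d,\epsilon,\delta)$-OSE has a realization from which at most $\delta(50n/d)^b$ columns can be deleted so that no bad set of size $b$ remains.*

*Proof.* For each realization, take a maximal family of disjoint bad sets of size $b$. Let $M$ be its cardinality. Deleting its union removes $bM$ columns and leaves no such set.

Suppose $d\ge b$. By averaging, some realization fails on the span of a uniformly random set of $d$ coordinates with probability at most $\delta$. The random set contains a given member of the family with probability
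$$q=\binom db\Big/\binom nb\ge\Big(\frac d{\mathrm en}\Big)^b.$$
Since the members are disjoint, it contains two given members with probability at most $q^2$. By the second moment inequality, it contains some member with probability at least $Mq/(1+Mq)$. Hence $Mq\le2\delta$.

Suppose $d<b$. The unit sphere of $\mathbb R^b$ has a $1/4$-net with at most $9^b$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So each fixed set of size $b$ is bad with probability at most $9^b\delta$. Some realization therefore has $M\le9^b\delta\binom nb$.

In both cases $bM\le2b\delta(9\mathrm en/d)^b\le\delta(50n/d)^b$. □

**Lemma 5.** *Suppose an $m\times n$ matrix has a linear circuit of size $T$, and every set of at most $k$ of its columns is independent.*

1. *If $k\ge1$, then $T\ge n-m$.*
2. *If $k\ge2$, then $T\ge2n-2m$.*
3. *If $k\ge12h+6$ for an integer $h\ge1$, then $T\ge2n-2m-1+(n-m)n^{-1/h}$.*

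*Proof.* Remove gates that lead to no output, and attach each nonzero output to its node by a wire. Since no column is zero, each of the $n+T$ nodes has an outgoing wire. There are at most $2T+m$ wires.

Reverse all wires, keeping their coefficients. The result computes the transposed matrix. A node that had $q$ outgoing wires now needs $q-1$ gates. We obtain a circuit with $m$ inputs and at most
$$(2T+m)-(n+T)=T-n+m$$
gates. This number is nonnegative, which proves part 1.

View each column of the original matrix as a linear form in the $m$ new inputs. It is a nonzero multiple of a node of the new circuit. Mark one such node for each column. If $k\ge2$, the $n$ marked nodes are distinct. Hence the number of unmarked nodes is at most $T-2n+2m$, which proves part 2.

For part 3, form a multigraph whose vertices are the unmarked nodes and one extra vertex $*$. It has $V\le T-2n+2m+1$ vertices. Each marked gate $g=\alpha v+\beta v'$ contributes an edge between $v$ and $v'$, where any marked operand is replaced by $*$. There are at least $n-m$ edges.

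Suppose a set $F$ of at most $4h+2$ edges touches fewer than $|F|$ vertices. Its relations $g-\alpha v-\beta v'=0$ involve fewer than $|F|$ unmarked nodes. So a nontrivial linear combination of these relations eliminates all unmarked nodes.

Consider the last gate whose relation has a nonzero coefficient in this combination. It is not an operand in any of the other relations used, so it does not cancel. We obtain a dependence among at most $3|F|\le k$ columns, a contradiction.

Lemma 6 below now gives $n-m\le V^{1+1/h}$. If $V\le n$, this implies $V\ge(n-m)n^{-1/h}$. The same inequality is immediate if $V>n$. This proves part 3. □

We now prove Theorem 2. An OSE has $d\le m$, so $n/d\to\infty$. Apply Lemma 4 with
$$b=\min\big\{\lfloor\sqrt n\rfloor,\ \max\{2,\lfloor\epsilon s_*/4\rfloor\}\big\}.$$
If $b=2$, at most $2500\,\delta n^2/d^2=o(n)$ columns are deleted. If $b>2$ and $n/d\ge50$, the number deleted is at most
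$$\delta(n/d)^{2b}\le\delta(n/d)^{\epsilon s_*/2}=\sqrt{\delta n}=o(n).$$
Let $\mathbf\Pi'$ be the remaining matrix. It has $(1-o(1))n\ge b$ columns, so it has no bad set of size at most $b$. Since $2\epsilon<1$, any two of its columns are independent.

Put $g=\lceil1/(2\epsilon)\rceil-1$, so that $2\epsilon g<1$ and $g\ge1/(4\epsilon)$. Split any set of at most $g\lfloor b/2\rfloor$ columns into at most $g$ groups of size at most $\lfloor b/2\rfloor$. Each block of its Gram matrix minus the identity has norm at most $2\epsilon$. The whole difference thus has norm at most $2\epsilon g<1$, and the columns are independent. So $\mathbf\Pi'$ satisfies the hypothesis of Lemma 5 with
$$k\ge\max\{2,\ b/(12\epsilon)\}.$$

The block diagonal matrix $\mathbf I_p\otimes\mathbf\Pi'$ satisfies the same hypothesis. Setting the deleted inputs to zero turns a circuit for $\mathbf X\mapsto\mathbf{\Pi X}$ into one for this matrix, with no increase in size. Part 2 of Lemma 5 gives the bound $(2-o(1))np$.

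Finally, $k\ge\min\{\lfloor\sqrt n\rfloor/6,\ s_*/96\}$. If $s_*/\log n\to\infty$, we can choose $h$ in part 3 with $h/\log n\to\infty$. Then $(np)^{-1/h}\to1$, which gives the bound $(3-o(1))np$. □

## D A RESULT IN GRAPH THEORY

The following lemma is a standard ball-growing estimate.

**Lemma 6.** *Consider a multigraph on $V$ vertices, with loops allowed, and an integer $h\ge1$. Suppose every set $F$ of at most $4h+2$ edges touches at least $|F|$ vertices. Then there are at most $V^{1+1/h}$ edges.*

*Proof.* A ball of radius at most $h$ spans no more edges than it has vertices. Otherwise, two of its edges lie outside a breadth-first spanning tree. Take these two edges and the tree paths from their ends to the center. They form a set of at most $4h+2$ edges with more edges than vertices.

Pick a vertex, and let $B_i$ be the ball of radius $i$ around it. Since $|B_0|=1$ and $|B_h|\le V$, some $i<h$ satisfies $|B_{i+1}|\le V^{1/h}|B_i|$. Every edge touching $B_i$ lies inside $B_{i+1}$, so there are at most $V^{1/h}|B_i|$ such edges.

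Delete $B_i$ and repeat in the remaining graph, which still satisfies the hypothesis. Summing over the deleted balls proves the bound. □

## E PROOF OF COROLLARY 1

The assumptions give $s_*\le(1+a)/(\gamma\epsilon)$ and $n/d\to\infty$. If $\delta n/d^2\to0$, the claim follows from Theorems 1 and 2.

Suppose $\delta n/d^2\to\infty$, and put $n_1=\lceil d\sqrt{n/\delta}\rceil$. Then
$$n_1=o(n),\qquad d^2/\delta=o(n_1),\qquad n_1/d\ge\sqrt n.$$
Apply CountSketch with $n_1$ rows, using at most $n$ additions and subtractions. The expected squared Frobenius norm of its Gram error is at most $(d^2+d)/n_1$ (Nelson and Nguyen, 2013). By Markov's inequality, its distortion exceeds $\epsilon/4$ with probability $o(\delta)$.

Then apply Theorem 1 in dimension $n_1$, with parameters $(d,\epsilon/4,\delta/2)$. The corresponding $s_*$ is bounded, so the theorem applies. This step costs $O(n_1)=o(n)$.

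For the lower bound, use Lemma 4 with $b=1$. Some realization has at most $50\delta n/d=o(n)$ zero columns. Part 1 of Lemma 5, applied to its other columns, gives $T_*\ge(1-o(1))n$. □
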